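\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tl}{\widetilde\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bfseries Degree-free certificates and their limits for graph spectra, the Perron root and Katz centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract}\quad
Finite-sample spectral certificates for an inhomogeneous Bernoulli graph are calibrated by the largest expected degree, so one hub can make them vacuous. We ask how much of this dependence is necessary. Give each observed edge a random direction and weight two. For every probability matrix \(P\), with high probability, the ordered real parts of all \(n\) eigenvalues of the resulting matrix are within \(O(\sqrt{\rho+t}\,\log^{3/2}n+\log^2n)\) of the eigenvalues of \(P\). Here \(\rho\) is the Perron root of \(P\) and \(t=\max_i\sum_jP_{ij}^2\). There is no condition on degrees, rank, gaps or eigenvectors, and the rate is minimax up to logarithms. With two independent graphs, \(t\) disappears and the bound becomes fully observable. With one graph, a Poisson comparison gives a degree-free lower confidence bound for \(\rho\) that is valid for every \(P\). No such upper bound exists: every valid confidence interval must reach the Perron root of the observed graph. Our interval asymptotically attains both forced endpoints whenever \(\rho\gg\log^3n\) and \(t\ll\rho^2/\log^3n\). We also obtain a degree-free Katz band and locate the largest Katz parameter that one graph can certify.

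\medskip
\noindent{\itshape Key words:} inhomogeneous random graph; random orientation; Perron root; Weyl inequality; Katz centrality; honest confidence sets.

\noindent{\bfseries AMS Subject Classifications:} 62G15; 05C80; 60B20; 15A18.

\section{Introduction}

Suppose that most vertices of an observed network have about a hundred neighbours and one has a million. The largest adjacency eigenvalue is then at least a thousand. If the hub acquired its neighbours at random from a very large pool, the largest eigenvalue of the probability matrix may still be close to a hundred. The observed spectrum then misstates both the population spectrum and the range of parameters for which population Katz centrality exists.

Gokavarapu, Gosala, Muthu, Pasalapudi and Kapakayala \cite{G} guard against such errors with an explicit matrix-Bernstein quantile for \(\norm{A-P}\). Its observable version has order \(\sqrt{d_{\max}\log n}+\log n\), where \(d_{\max}\) is the largest expected degree. Their gap certificate, Katz band and check of the Katz domain all use this quantile. A better norm inequality cannot remove \(d_{\max}\), since the row of a random hub already has length about \(\sqrt{d_{\max}}\). This leaves a question that norm bounds do not address. Does a hub destroy information about the population spectrum, or does it only spoil the adjacency matrix as an estimator?

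The answer has four parts.
\begin{enumerate}[leftmargin=22pt,label=(\roman*)]
\item A random orientation of one graph estimates the entire spectrum of an arbitrary \(P\) at a rate free of \(d_{\max}\) (Theorem~\ref{thm:weyl}). The rate is optimal up to logarithms (Proposition~\ref{prop:minimax}), and there is a corresponding Katz band (Proposition~\ref{prop:katz}).
\item Two independent graphs give fully observable, degree-free intervals for all eigenvalues and gaps (Corollary~\ref{cor:two}).
\item One graph gives a fully observable, degree-free lower bound for the Perron root (Theorem~\ref{thm:poisson} and Corollary~\ref{cor:interval}).
\item One graph gives no valid upper bound below the observed Perron root, and no finite Katz band beyond its reciprocal (Theorem~\ref{thm:lower}).
\end{enumerate}

A hub inflates the spectrum because a walk can leave it along a random edge and later come back along the same edge. Orientation forbids this. The noise matrix keeps its large norm, but its product with any fixed contraction has small spectral radius. A complex-analytic argument turns that fact into a comparison of ordered eigenvalues.

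\subsection{Relation to earlier spectral bounds}

Four lines of work are close to ours. First, concentration of \(\norm{A-P}\) and Weyl's inequality give eigenvalue errors of order \(\sqrt{d_{\max}\log n}\) \cite{Oli}, and \((2+o(1))\sqrt{d_{\max}}\) for large enough degrees \cite{LP,BBK}. Calibrations from observed degrees appear in \cite{G,AAM}. Regularisation \cite{LLV} repairs the effect of degrees that are large by chance. It can remove the signal when the hubs carry it (Section~\ref{sec:examples}). That hubs determine the top adjacency eigenvalue of many heavy-tailed graphs was shown in \cite{CLV}.

Second, the idea of breaking symmetry to remove spectral bias is not ours. It was developed in \cite{CCF,BCN}; see \cite{CS} for directed graphs and \cite{Bao} for noise with outliers of its own. Non-backtracking matrices serve a similar purpose \cite{MZN,SM}. The theorems in these papers concern the outliers of a low-rank signal, under delocalisation conditions or structural conditions on the noise. In their own regimes they are sharper than ours. We treat every \(P\) and every eigenvalue, and Section~\ref{sec:examples} shows that the non-backtracking matrix fails in this generality.

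Third, the spectral radius of a centred matrix with independent entries is studied in \cite{AEK,Han}. The Perron root of the variance profile already appears as the squared noise level in \cite{AEK,BCN,SM}. We need such a bound after multiplication by an arbitrary resolvent, and with dependent opposite entries. Our main external tool is the graph-sum inequality of Mingo and Speicher \cite{MS}. Lemma~\ref{lem:strip} is an analogue of Kahan's theorem on nearly Hermitian matrices \cite{Kah} that requires no bound on the norm of the perturbation.

Fourth, treating the observed sample as a possible parameter is a known source of lower bounds for distribution-free inference \cite{Bar} and for tests between graph models \cite{GGCL}. Section~\ref{sec:lower} uses a stopped version of this device.

\begin{table}[t]
\centering
\caption{Eigenvalue error scales, with logarithmic factors omitted.}
\small
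\begin{tabularx}{\textwidth}{lllX}
\toprule
Matrix&Scope&Scale&Observable certificate\\
\midrule
Adjacency \cite{G,LP}&Every \(P\)&\(\sqrt{d_{\max}}\)&All eigenvalues\\
One oriented graph&Every \(P\)&\(\sqrt{\rho+t}\)&Lower bound for \(\rho\)\\
Two graphs&Every \(P\)&\(\sqrt\rho\)&All eigenvalues\\
\bottomrule
\end{tabularx}
\end{table}

\section{Model, orientation and an explicit moment bound}

\subsection{Sampling model and two designs}

Let \(n\ge3\) and let \(P\in[0,1]^{n\times n}\) be symmetric with zero diagonal. Under \(\PP_P\), the adjacency matrix \(A\) is symmetric with zero diagonal and independent entries \(A_{ij}\sim\operatorname{Bernoulli}(P_{ij})\), \(i<j\). Write \(\lambda_1(P)\ge\dots\ge\lambda_n(P)\) for the eigenvalues of \(P\) and \(\rho(M)\) for the spectral radius of a matrix \(M\). Put
\[
 \rho=\rho(P)=\lambda_1(P)=\norm P,\qquad
 t=t(P)=\max_i\sum_jP_{ij}^2 .
\]
Both are at most \(d_{\max}=\max_i\sum_jP_{ij}\). Both can stay bounded while \(d_{\max}\) has order \(\sqrt n\).

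We use a nonsymmetric matrix \(X\) with zero diagonal and mean \(P\), built in one of two ways.
\begin{description}
\item[One graph.] For \(i<j\), draw independent fair bits \(\epsilon_{ij}\) and set \(X_{ij}=2A_{ij}\epsilon_{ij}\), \(X_{ji}=2A_{ij}(1-\epsilon_{ij})\). Put \(\sigma^2=2\rho+t\) and \(b=6\).
\item[Two graphs.] Given an independent copy \(A'\), set \(X_{ij}=A_{ij}\) and \(X_{ji}=A'_{ij}\) for \(i<j\). Put \(\sigma^2=\rho\) and \(b=1\).
\end{description}
Probabilities include the auxiliary bits. Let \(W=X-P\), and let \(\tl_1\ge\dots\ge\tl_n\) be the real parts of the eigenvalues of \(X\), counted with algebraic multiplicity. By the Perron--Frobenius theorem, \(\tl_1=\rho(X)\).

For \(\alpha\in(0,1)\), let \(L\) be the least even integer with \(L\ge\log(n^2/\alpha)\). Then \(L\ge4\). Define
\begin{equation}\label{eq:eta}
 x=\sigma\sqrt L+bL,\qquad \eta=11x .
\end{equation}
A confidence set is called \emph{honest} if its coverage is at least \(1-\alpha\) for every \(P\).

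\subsection{Graph sums and cumulants}

Let \(G\) be a finite connected directed multigraph, possibly with loops, in which each edge \(e=(e^-,e^+)\) carries a complex \(n\times n\) matrix \(T_e\). Its graph sum is
\[
 S(G)=\sum_{\phi:V(G)\to\{1,\dots,n\}}\ \prod_e T_e\bigl(\phi(e^-),\phi(e^+)\bigr).
\]
Connectivity and bridges refer to the underlying undirected multigraph. Contracting its two-edge-connected components gives a tree whose edges are the bridges.

\begin{lemma}[Mingo--Speicher \cite{MS}]\label{lem:ms}
We have \(|S(G)|\le n^{\gamma}\prod_e\norm{T_e}\), where \(\gamma=1\) if this tree is a single vertex, and \(\gamma\) is half its number of leaves otherwise.
\end{lemma}

We use one special case. If \(G\) has two vertices, possibly equal, that are separated by every bridge, then the tree is a point or a path, and \(\gamma=1\).

\begin{lemma}[Cumulants of opposite entries]\label{lem:cum}
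Let \(K_{ij}\) be the joint cumulant of \(r\ge2\) variables, of which the first is \(X_{ij}\) and each of the others is \(X_{ij}\) or \(X_{ji}\). Call it \emph{one-way} if all are \(X_{ij}\), and \emph{two-way} otherwise. For one graph,
\[
 |K_{ij}|\le2^{r-1}(r-1)!\,P_{ij}\ \ \text{(one-way)},\qquad
 |K_{ij}|\le2^{r-2}(r-1)!\,P_{ij}^2\ \ \text{(two-way)}.
\]
For two graphs, one-way cumulants satisfy \(|K_{ij}|\le(r-1)!\,P_{ij}\) and two-way cumulants vanish.
\end{lemma}

\begin{proof}
For one graph, \((X_{ij},X_{ji})/2\) has cumulant generating function
\(\psi=\log(1-2p+pe^{\theta_1}+pe^{\theta_2})\), where \(p=P_{ij}/2\). Put \(p_l=\partial_l\psi\). Then
\[
 \partial_lp_l=p_l(1-p_l),\qquad \partial_1p_2=\partial_2p_1=-p_1p_2 .
\]
By induction, a derivative of \(\psi\) of order \(r\) is a sum of at most \((r-1)!\) signed monomials of degree \(r\) in \(p_1,p_2,1-p_1,1-p_2\). Differentiation never removes a factor \(p_1\) or \(p_2\). Each monomial therefore contains \(p_1\) in the one-way case, and \(p_1p_2\) in the two-way case if we apply \(\partial_1\partial_2\) first. At the origin \(p_1=p_2=p\). Multiplying by \(2^r\) gives the bounds. For two graphs, use independence and the same argument in one variable.
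\end{proof}

\subsection{Products of the noise with fixed matrices}

\begin{lemma}[Degree-free moment bound]\label{lem:moment}
In either design, every deterministic complex \(n\times n\) matrix \(R\) satisfies
\[
 \E\,\rho(RW)^L\le\E\norm{(RW)^{L/2}}_F^2\le n\,(x\norm R)^L .
\]
\end{lemma}

\begin{proof}
The first inequality holds pointwise. Since \(W\) is real,
\[
 \norm{(RW)^{L/2}}_F^2=\sum_{i,j}\bigl((RW)^{L/2}\bigr)_{ij}\bigl((\overline RW)^{L/2}\bigr)_{ij}.
\]
This is the graph sum of two directed paths with a common source and a common sink. It has \(L\) edges carrying \(W\), and \(L\) edges carrying \(R\) or \(\overline R\).

Expand the expectation by the moment--cumulant formula, as a sum over partitions of the \(W\)-edges. Singletons contribute zero. The cumulant of a block of size \(r\ge2\) vanishes unless all its entries lie on one unordered pair \(\{i,j\}\) with \(i\ne j\). There are \(2^{r-1}\) choices for their directions relative to the first entry. For each choice, the block is glued into a single edge carrying a matrix \(K\) from Lemma~\ref{lem:cum}, with zero diagonal. One choice is one-way and the others are two-way.

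A one-way matrix with \(|K_{ij}|\le cP_{ij}\) has norm at most \(c\rho\). A two-way matrix with \(|K_{ij}|\le cP_{ij}^2\) has absolute row and column sums at most \(ct\). Every doubly substochastic matrix is a convex combination of partial permutation matrices \cite{Mir}. Hence \(K\) is \(ct\) times a convex combination of signed partial permutation matrices \(\Pi\). Since \(\Pi_{ij}=\Pi_{ij}|\Pi_{ij}|\), an edge carrying \(\Pi\) can be replaced by two parallel edges, each carrying a matrix of norm at most one. Do this for every two-way edge.

None of the doubled edges is a bridge. Every other edge is used by at least one of the two paths, and in only one direction. If it is a bridge, that path crosses it and cannot cross back, so it separates the source from the sink. Lemma~\ref{lem:ms} therefore applies with \(\gamma=1\).

After summing over directions, a block of size \(r\) contributes a factor at most \((r-1)!\,\sigma^2b^{r-2}\). This is immediate for two graphs. For one graph it follows from \(2^{r-1}-1\le3^{r-2}\), which gives
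\[
 2^{r-1}\rho+(2^{r-1}-1)2^{r-2}t\le6^{r-2}(2\rho+t).
\]
The expectation is thus at most \(n\norm R^LM_L\), where
\[
 M_m=\sum_{\pi}\prod_{B\in\pi}(|B|-1)!\,\sigma^2b^{|B|-2}
\]
and \(\pi\) runs over the partitions of \(\{1,\dots,m\}\) without singletons. This is a weighted count of derangements by their cycles. Removing \(m\) from its cycle gives
\[
 M_m=(m-1)(bM_{m-1}+\sigma^2M_{m-2}),\qquad M_0=1,\quad M_1=0 .
\]
As \(L(bx+\sigma^2)\le x^2\), induction gives \(M_m\le x^m\) for \(m\le L\).
\end{proof}

\begin{remark}
For the symmetric noise \(A-P\), the two-way cumulants have size \(P_{ij}\) instead of \(P_{ij}^2\). The same proof then produces \(d_{\max}\) in place of \(t\). The largest degree enters only through the correlation between opposite entries.
\end{remark}

\section{Finite-sample eigenvalue certificates}

\subsection{A degree-free Weyl inequality}

Weyl's inequality does not apply to \(X\), and perturbation bounds involving \(\norm W\) would bring back \(d_{\max}\). We use the following deterministic substitute, proved in Appendix~\ref{app:strip}.

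\begin{lemma}[From a strip to ordered eigenvalues]\label{lem:strip}
Let \(H,E\) be real \(n\times n\) matrices, with \(H\) symmetric and \(n\ge3\). Suppose that, for every complex \(\omega\) with \(|\omega|<2\), all eigenvalues of \(H+\omega E\) lie in \(\{|\im z|<\eta\}\). Let \(\mu_1\ge\dots\ge\mu_n\) be the real parts of the eigenvalues of \(H+E\). Then
\(\max_j|\mu_j-\lambda_j(H)|\le4\eta\log n\).
\end{lemma}

\begin{theorem}[Simultaneous eigenvalue bound]\label{thm:weyl}
In either design and for every \(P\), with probability at least \(1-\alpha\),
\begin{equation}\label{eq:weyl}
 \max_{1\le j\le n}|\tl_j-\lambda_j(P)|\le4\eta\log n .
\end{equation}
On the same event, \(|\tl_j-\lambda_j(P)|\le\eta\) for every simple eigenvalue \(\lambda_j(P)\) at distance more than \(2\eta\) from the others.
\end{theorem}

\begin{proof}
Let \(\delta(z)\) be the distance from \(z\in\mathbb C\) to the spectrum of \(P\). Put \(R(z)=(zI-P)^{-1}\), so that \(\norm{R(z)}=1/\delta(z)\). The function \(f(z)=\norm{(R(z)W)^{L/2}}_F^2\) is subharmonic where \(\delta>0\). Averaging over discs of radius \(\eta/2\) gives
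\[
 \sup_{\delta\ge\eta}f\le\frac4{\pi\eta^2}\int_{\delta\ge\eta/2}f ,
\]
where the integral is with respect to area. By Lemma~\ref{lem:moment},
\(\E f(z)\le nx^L\sum_j|z-\lambda_j(P)|^{-L}\). Integrating, we obtain
\[
 \E\sup_{\delta\ge\eta}f\le\frac{2n^2}{L-2}\Bigl(\frac{2x}\eta\Bigr)^L .
\]
Since \(L\ge4\) and \(4e<11\), the supremum exceeds \(2^{-L}\) with probability at most \(n^2e^{-L}\le\alpha\).

Outside this event, \(\rho(R(z)W)\le1/2\) whenever \(\delta(z)\ge\eta\). For such \(z\) and all \(|\omega|<2\), the matrix
\[
 zI-P-\omega W=(zI-P)(I-\omega R(z)W)
\]
is invertible. Every eigenvalue of \(P+\omega W\) therefore lies in one of the open discs of radius \(\eta\) centred at the eigenvalues of \(P\). Lemma~\ref{lem:strip} gives \eqref{eq:weyl}.

As \(\omega\) moves from \(0\) to \(1\), each component of the union of these discs keeps its number of eigenvalues. The components have disjoint projections on the real axis, which proves the last assertion.
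\end{proof}

For fixed \(\alpha\), the right side of \eqref{eq:weyl} is \(O(\sigma\log^{3/2}n+\log^2n)\). With declared upper bounds for \(\rho\) and \(t\), it is a model-envelope certificate in the sense of \cite{G}.

\subsection{An observable certificate from two graphs}

For two graphs, the only unknown in \(\eta\) is one of the eigenvalues being estimated.

\begin{corollary}[Two-graph intervals]\label{cor:two}
In the two-graph design, put
\[
 \Lambda=44\log n,\qquad \bar\rho=2\tl_1+2\Lambda^2L,\qquad
 h=\Lambda\bigl(\sqrt{\bar\rho L}+L\bigr).
\]
For every \(P\), with probability at least \(1-\alpha\), we have \(|\tl_j-\lambda_j(P)|\le h\) for all \(j\). In particular,
\[
 \lambda_k(P)-\lambda_{k+1}(P)\ge\tl_k-\tl_{k+1}-2h\qquad\text{for all }k<n .
\]
On this event, \(h=O(\sqrt\rho\,\log^{3/2}n+\log^3n)\) for fixed \(\alpha\).
\end{corollary}

\begin{proof}
On the event \eqref{eq:weyl},
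\[
 |\tl_1-\rho|\le\Lambda\sqrt{\rho L}+\Lambda L\le\rho/2+\Lambda^2L .
\]
Hence \(\rho\le\bar\rho\le3\rho+4\Lambda^2L\), and all claims follow.
\end{proof}

\section{Certificates for the Perron root and Katz centrality}

\subsection{A Poisson comparison from one graph}

The term \(t\) is not needed to bound \(\rho(X)\) from above, and the constants improve considerably.

\begin{theorem}[Perron root of a random orientation]\label{thm:poisson}
In the one-graph design, let \(Y=X/2\), and let \(N\) be a Poisson variable with mean \(\rho/2\). For every \(P\) and every integer \(k\ge0\),
\[
 \E\,\rho(Y)^k\le\E\,\1^\top Y^k\1\le n\,\E N^k .
\]
Consequently, for every \(u>0\),
\begin{equation}\label{eq:chernoff}
 \PP_P\bigl\{\sqrt{\rho(X)}>\sqrt\rho+\sqrt u\bigr\}\le ne^{-u}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because \(Y\) is nonnegative. Expand \(\1^\top Y^k\1\) over walks of length \(k\). A walk that uses some pair in both directions contributes zero. Any other walk has expectation \(\prod(P_{ij}/2)\), with the product over its distinct arcs. This product is thus an upper bound for all walks.

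Group the walks by the partition \(\pi\) of their \(k\) steps into equal arcs. All terms are nonnegative, so we may drop the requirement that different blocks use different arcs. What remains is a graph sum with \(|\pi|\) edges, each carrying \(P/2\). Its graph is traced by one path that uses each edge in only one direction, so every bridge separates the ends of that path. By Lemma~\ref{lem:ms},
\[
 \E\,\1^\top Y^k\1\le n\sum_\pi(\rho/2)^{|\pi|}=n\,\E N^k .
\]
Summing over \(k\) gives \(\E e^{\theta\rho(Y)}\le n\,\E e^{\theta N}\) for \(\theta\ge0\). The Poisson Chernoff bound then shows that \(\rho(Y)\le\rho/2+\sqrt{\rho u}+u/3\) with probability at least \(1-ne^{-u}\). Twice this bound is at most \((\sqrt\rho+\sqrt u)^2\).
\end{proof}

\begin{corollary}[Single-graph Perron interval]\label{cor:interval}
In the one-graph design, define
\begin{equation}\label{eq:interval}
 \rho^-=\Bigl(\sqrt{\rho(X)}-\sqrt{\log(2n/\alpha)}\Bigr)_+^2,\qquad
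 \rho^+=\rho(A)+\sqrt{\log(2/\alpha)} .
\end{equation}
Then \([\rho^-,\rho^+]\) is an honest confidence interval for \(\rho\). Moreover, there is a constant \(C_\alpha\) such that, for every \(P\), with probability at least \(1-1/n\),
\begin{equation}\label{eq:power}
 \rho^-\ge\rho-C_\alpha\bigl(\sqrt{\rho+t}\,\log^{3/2}n+\log^2n\bigr).
\end{equation}
\end{corollary}

\begin{proof}
The lower endpoint fails with probability at most \(\alpha/2\) by \eqref{eq:chernoff}. If \(v\) is a unit Perron vector of \(P\), then
\[
 \rho(A)\ge v^\top Av=\rho+2\sum_{i<j}v_iv_j(A_{ij}-P_{ij}).
\]
Since \(\sum_{i<j}4v_i^2v_j^2\le2\), Hoeffding's inequality gives \(\PP_P\{\rho(A)<\rho-u\}\le e^{-u^2}\). This proves coverage.

The function \(a\mapsto(\sqrt a-\sqrt u)_+^2\) is nondecreasing and at least \(a-2\sqrt{au}\). Theorem~\ref{thm:weyl} at level \(1/n\) gives \(\rho(X)\ge(\rho-4\eta\log n)_+\), and \eqref{eq:power} follows.
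\end{proof}

\subsection{A degree-free Katz band}

As in \cite{G}, let \(s=\1/\sqrt n\) and \(c_\beta(M)=(I-\beta M)^{-1}s-s\). The band in \cite{G} requires \(\beta(\rho+q)<1\) and has width proportional to \(\beta q\), where \(q\) is the operator quantile. We can replace \(q\) by \(\eta\) in both places.

\begin{proposition}[Katz band]\label{prop:katz}
In either design, fix \(\beta>0\) with \(\beta(\rho+\eta)<1\). With probability at least \(1-\alpha\), the matrix \(I-\beta X\) is invertible and
\[
 \norm{c_\beta(X)-c_\beta(P)}_\infty\le\frac{5\beta\eta}{(1-\beta\rho)^2}.
\]
The same bound holds for \(|u^\top(c_\beta(X)-c_\beta(P))|\), for any fixed unit vector \(u\), with probability at least \(1-\alpha/n\).
\end{proposition}

\begin{proof}
It suffices to treat a fixed \(u\) and take a union bound over coordinate vectors. Put \(z=1/\beta\) and \(\kappa=z-\rho>\eta\). For complex \(|\zeta|\le\kappa/2\), the matrix \(R_\zeta=(zI-P-\zeta su^\top)^{-1}\) has norm at most \(2/\kappa\). The function \(\norm{(R_\zeta W)^{L/2}}_F^2\) is subharmonic in \(\zeta\). Its supremum over \(|\zeta|\le\kappa/4\) is therefore at most four times its average over \(|\zeta|\le\kappa/2\). By Lemma~\ref{lem:moment},
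\[
 \PP_P\Bigl\{\sup_{|\zeta|\le\kappa/4}\rho(R_\zeta W)>\eta/\kappa\Bigr\}
 \le4n(2x/\eta)^L\le ne^{-L}\le\alpha/n .
\]
Outside this event, \(zI-P-\omega W-\zeta su^\top\) is invertible for \(|\omega|<\kappa/\eta\) and \(|\zeta|\le\kappa/4\). Taking \(\zeta=0\) shows that
\(F(\omega)=u^\top(zI-P-\omega W)^{-1}s\) is holomorphic for \(|\omega|<\kappa/\eta\). The matrix determinant lemma gives \(1-\zeta F(\omega)\ne0\) for all \(|\zeta|\le\kappa/4\), so \(|F(\omega)|<4/\kappa\). As \(|F(0)|\le1/\kappa\), the Schwarz lemma yields \(|F(1)-F(0)|\le5\eta/\kappa^2\). Multiply by \(z\).
\end{proof}

\section{Operating envelopes and examples}\label{sec:examples}

\subsection{Dot-product graphs with arbitrary degrees}

Suppose that \(P\) agrees off the diagonal with a positive semidefinite matrix \(\Gamma\in[0,1]^{n\times n}\). This includes random dot product graphs of every dimension, and hence Chung--Lu graphs. Since \(\Gamma^2\preceq\norm\Gamma\,\Gamma\),
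\[
 t\le\max_i(\Gamma^2)_{ii}\le\norm\Gamma\le\rho+1 .
\]
For this whole class, one graph estimates every eigenvalue within \(O(\sqrt\rho\,\log^{3/2}n+\log^2n)\).

For example, let \(\Gamma_{ij}=w_iw_j/\sum_lw_l\), with \(w_1=\sqrt n\) and \(w_i=\log^4n\) for \(i>1\). Then \(\rho\sim\log^4n\). With high probability the hub forces \(\rho(A)\ge(1-o(1))n^{1/4}\), and the quantile of \cite{G} has order \(n^{1/4}\sqrt{\log n}\). The bound \eqref{eq:weyl} is \(O(\log^{7/2}n)=o(\rho)\). Proposition~\ref{prop:katz} applies at \(\beta=1/(2\rho)\), where the Katz series of \(A\) diverges.

\subsection{Two standard corrections that do not suffice}

\emph{Deleting hubs.} Join each of \(m\) hubs to each of \(m^2\) other vertices with probability \(1/m\). Then \(\rho=\sqrt m\) and \(t=1\), so \(\rho(X)/\rho\to1\) in probability. The non-hub degrees are independent \(\operatorname{Bin}(m,1/m)\) variables, with second moment tending to two. Testing \(A^2\) on the indicator of the hubs gives \(\rho(A)\ge(\sqrt2-o(1))\rho\) with high probability. Thus the adjacency estimate is inconsistent, while deleting the hubs deletes every edge.

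\emph{Forbidding immediate backtracking.} Take \(m\) disjoint triangles whose edges have probability one. Join a further vertex to one designated corner of each triangle with probability \(m^{-1/2}\). Then \(\rho\le3\) and \(t\le3\), while the hub has degree \(D\sim\sqrt m\). A non-backtracking walk can leave the hub, go round a triangle and return in five steps. It then has \(2(D-1)\) choices for its next excursion. The non-backtracking spectral radius is therefore at least \((2D-2)^{1/5}\), which has order \(n^{1/10}\). In contrast, \eqref{eq:chernoff} gives \(\rho(X)=O(\log n)\).

\section{Why the remaining terms are needed}\label{sec:lower}

The endpoint \(\rho^+\) is still affected by hubs. We now show that the same is true of every honest single-graph procedure, at every \(P\).

\begin{lemma}[Stopped mixture]\label{lem:mix}
If \(\rho(P)\le r\), then \(\PP_P\) is a finite mixture of laws \(\PP_{P'}\) in which the components with \(\rho(P')=r\) have total weight at least \(\PP_P\{\rho(A)\ge r\}\).
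\end{lemma}

\begin{proof}
We construct a mixture in which each \(P'\) either has \(\rho(P')=r\) or is a zero--one matrix with \(\rho(P')<r\). Components of the second kind give probability zero to \(\{\rho(A)\ge r\}\), so this suffices.

If \(P\) is of neither kind, choose a pair with \(0<P_{ij}<1\). Lower this probability to zero to get \(P^-\). Raise it until it equals one or the Perron root equals \(r\), whichever happens first, to get \(P^+\). The graph law is affine in \(P_{ij}\), so \(\PP_P\) is a mixture of \(\PP_{P^-}\) and \(\PP_{P^+}\). Each new matrix has Perron root equal to \(r\), or has a root below \(r\) and fewer fractional entries. Induction completes the construction.
\end{proof}

\begin{theorem}[Limits of single-graph certification]\label{thm:lower}
The following statements hold for measurable, possibly randomised, procedures based on one graph.
\begin{enumerate}[leftmargin=22pt,label=(\alph*)]
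\item Let \(\mathcal C\) be an honest confidence set for \(\rho(P)\). For every \(P\), it contains both \(\rho(P)\) and \(\rho(A)\) with probability at least \(1-2\alpha\), and its Lebesgue measure satisfies
\[
 \E_P|\mathcal C|\ge(1-\alpha)\,\E_P\bigl(\rho(A)-\rho(P)\bigr)_+ .
\]
\item Fix \(\beta>0\). Suppose that \(\PP_P\{\norm{c_\beta(P)}_\infty\le U\}\ge1-\alpha\) for every \(P\) with \(\beta\rho(P)<1\). Then, for every such \(P\),
\[
 \PP_P\{U=\infty\}\ge(1-\alpha)\,\PP_P\{\beta\rho(A)\ge1\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every adjacency matrix is itself an admissible parameter, under which the observation is deterministic. Hence \(\rho(A)\in\mathcal C\) with conditional probability at least \(1-\alpha\) given \(A\). A union bound gives the first claim. For \(r\ge\rho(P)\), Lemma~\ref{lem:mix} and honesty give
\[
 \PP_P\{r\in\mathcal C\}\ge(1-\alpha)\,\PP_P\{\rho(A)\ge r\}.
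\]
Integrate over \(r\).

(b) Let \(\rho(P)\le r<1/\beta\) and put \(a_r=\beta r/(1-\beta r)\). If \(\rho(P')=r\) and \(v\ge0\) is a Perron vector of \(P'\), then \(v^\top c_\beta(P')=a_rv^\top s\). Thus \(\norm{c_\beta(P')}_\infty\ge a_r/\sqrt n\). By Lemma~\ref{lem:mix},
\[
 \PP_P\{U\ge a_r/\sqrt n\}\ge(1-\alpha)\,\PP_P\{\beta\rho(A)\ge1\}.
\]
Let \(r\) increase to \(1/\beta\).
\end{proof}

Fix \(\alpha\), and suppose that \(\rho\gg\log^3n\) and \(t\ll\rho^2/\log^3n\). Corollary~\ref{cor:interval} shows that, with probability tending to one,
\[
 [\rho^-,\rho^+]\subseteq\bigl[(1-o(1))\rho(P),\ \rho(A)+O(1)\bigr].
\]
By part (a), every honest interval contains \(\rho(P)\) and \(\rho(A)\) with probability at least \(1-2\alpha\). In this sense both endpoints are optimal, simultaneously for all such sequences. This includes every dot-product model with \(\rho\gg\log^3n\).

Part (b) also has a converse. Set \(U=\beta\rho^+/(1-\beta\rho^+)\) when \(\beta\rho^+<1\), and \(U=\infty\) otherwise. This bound has the required coverage. So a finite Katz band is available when \(1/\beta>\rho(A)+\sqrt{\log(2/\alpha)}\). It is unavailable when \(1/\beta\le\rho(A)\), even if population Katz centrality is assumed to exist.

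Finally, both terms in \(\sigma^2\) are needed for estimation. The proof is in Appendix~\ref{app:minimax}.

\begin{proposition}[Minimax scale]\label{prop:minimax}
There are absolute constants \(c,r_0>0\) with the following property. Let \(r\ge r_0\) and \(1\le\tau\le r^2\le(n-1)/4\). For every estimator \((\widehat\lambda_j)\) based on one graph, some \(P\) with \(\rho(P)\le r\) and \(t(P)\le\tau\) satisfies
\[
 \PP_P\Bigl\{\max_j|\widehat\lambda_j-\lambda_j(P)|\ge c\bigl(\sqrt r+\sqrt\tau\bigr)\Bigr\}\ge\frac14 .
\]
For two graphs, the same holds with threshold \(c\sqrt r\).
\end{proposition}

\section{Discussion}

The results separate three tasks that an operator-norm certificate treats alike.

First, estimation of the spectrum does not depend on the largest degree. Up to logarithms, its worst-case error from one graph is \(\sqrt{\rho+t}\). A hub contributes to \(t\) only through the squares of its edge probabilities.

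Second, certification of the Perron root from one graph is asymmetric. Directed walks in a random orientation are evidence for a large population root under every \(P\). Nothing in one graph shows that the edges of a hub were random, so the upper endpoint cannot discount them.

Third, a second graph removes this ambiguity. Its benefit can be polynomial in \(n\), although averaging the two adjacency matrices would only halve the noise variance.

\subsection{Scope and limitations}

The constants in \eqref{eq:eta} and \eqref{eq:weyl} are explicit but large, and we do not claim that the logarithmic factors are optimal. For graphs of moderate size or nearly equal degrees, the eigenvalue bounds in \cite{G} are numerically better. The interval \eqref{eq:interval} has small constants, but we prove optimality of its lower endpoint only under the conditions of Section~\ref{sec:lower}. The Katz band uses the normalisation of \cite{G}, so it is informative for aggregates and dominant vertices rather than typical coordinates. All results assume independent edges.

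We give no degree-free Grassmann ball, and a simple example shows the obstacle. Join a hub with probability \(n^{-1/6}\) to an unknown half of the vertices. The top gap has order \(n^{1/3}\), and Corollary~\ref{cor:two} certifies it. Yet almost all vertices are isolated in both graphs, so the data say almost nothing about which half supports the eigenvector.

\section{Conclusion}

The largest expected degree enters eigenvalue certificates because an undirected edge can be crossed in both directions. Random orientation removes this effect for arbitrary probability matrices. It gives a near-minimax estimate of the whole spectrum and an honest lower bound for the Perron root. An analyst with one graph can report the interval \eqref{eq:interval}. Lowering its upper endpoint appreciably requires a declared envelope or a second graph.

\appendix

\section{Proof of the strip lemma}\label{app:strip}

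Rescale so that \(\eta=\pi/8\). The function
\[
 \xi(\omega)=\frac14\log\frac{2+\omega}{2-\omega}
\]
maps the disc \(|\omega|<2\) onto the strip \(|\im z|<\pi/8\). It is real on \((-2,2)\), and \(\im\xi\) tends to \(\pi/8\) at each point of the open upper semicircle. For real \(y\), define
\[
 g(\omega)=\tr\tanh\bigl(H+\omega E+(\xi(\omega)-y)I\bigr).
\]
The matrix in brackets has its spectrum in \(|\im z|<\pi/4\), where \(\tanh\) is holomorphic and has modulus less than one. By the holomorphic functional calculus, \(g\) is holomorphic on the disc. It equals the sum of \(\tanh\) over the eigenvalues, so \(|g|\le n\). It is real on \((-2,2)\), because \(H\) and \(E\) are real.

For real \(a\) and \(|\theta|<\pi/4\),
\begin{equation}\label{eq:tanh}
 \tanh(a+i\theta)=\frac{\sinh2a+i\sin2\theta}{\cosh2a+\cos2\theta}.
\end{equation}
The imaginary part is at least \(\min\{0,2\theta\}\). Each eigenvalue entering \(g(\omega)\) has imaginary part greater than \(\im\xi(\omega)-\pi/8\). Hence \(\liminf\im g\ge0\) at every point of the open upper semicircle. Also \(\im g=0\) on \((-2,2)\). The minimum principle for bounded harmonic functions, which permits the two exceptional points \(\pm2\), gives \(\im g\ge0\) on the upper half-disc. By the Cauchy--Riemann equations, \(g'\ge0\) on \((-2,2)\). Therefore \(g(0)\le g(1)\).

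Fix \(j\) and suppose that \(2d:=\lambda_j(H)-\mu_j-\xi(1)\) is positive. Choose \(y=\lambda_j(H)-d\). At \(\omega=0\), at least \(j\) of the shifted eigenvalues are at least \(d\). At \(\omega=1\), at least \(n-j+1\) have real part at most \(-d\). By \eqref{eq:tanh}, \(\re\tanh(a+i\theta)\) has the sign of \(a\) and modulus between \(\tanh|a|\) and one. Thus
\[
 j\tanh d-(n-j)\le g(0)\le g(1)\le(j-1)-(n-j+1)\tanh d .
\]
This gives \(\tanh d\le(n-1)/(n+1)\), that is, \(2d\le\log n\). Whatever the sign of \(d\), we conclude that
\[
 \lambda_j(H)-\mu_j\le\log n+\tfrac14\log3\le\tfrac54\log n .
\]
The same argument applied to \(-H\) and \(-E\) gives the reverse inequality. Undoing the scaling gives the bound \((10/\pi)\eta\log n\le4\eta\log n\). \qed

\section{Details for the minimax lower bound}\label{app:minimax}

\subsection{The term \(\sqrt r\)}

This is the usual second-moment argument below the detection threshold \cite{MNS}. It suffices to treat two graphs. Put \(p=r/(2n)\) and \(\varepsilon=(8r)^{-1/2}\). Let \(P^0\) have all off-diagonal entries equal to \(p\). For a uniform \(g\in\{\pm1\}^n\), let \(P^g_{ij}=p(1+\varepsilon g_ig_j)\) for \(i\ne j\). All these matrices have Perron root at most \(2pn=r\) and \(t\le4p^2n\le1\).

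Set \(a=p\varepsilon^2/(1-p)\le1/(8n)\). The chi-square divergence of the two-graph mixture over \(g\) from the two-graph law of \(P^0\) satisfies
\[
 1+\chi^2=\E\prod_{i<j}(1+ag_ig_j)^2
 \le\E e^{a(\1^\top g)^2}\le(1-2an)^{-1/2}\le\sqrt{4/3}.
\]
The total variation distance is therefore below \(1/5\).

We have \(\lambda_2(P^0)=-p\). Since \(P^g\succeq p\varepsilon(\1\1^\top+gg^\top)-2pI\),
\[
 \lambda_2(P^g)\ge p\varepsilon(n-|\1^\top g|)-2p .
\]
With probability at least \(1-4/n\), we have \(|\1^\top g|\le n/2\). The two eigenvalues then differ by at least \(\sqrt r/12\) if \(r_0\) is large. Consider the probabilities of an error of at least \(\sqrt r/24\) under \(P^0\) and under the mixture. They sum to at least \(4/5-4/n\ge1/2\), so one of them is at least \(1/4\).

\subsection{The term \(\sqrt\tau\)}

By the preceding bound we may assume \(\tau\ge r\). Let \(P^0\) join vertex \(1\) to every other vertex with probability \(\tau/(2n-2)\), and have no other edges. Then \(\rho(P^0)\le\sqrt\tau/4\le r\) and \(t(P^0)\le\tau\). By Chebyshev's inequality, the observed degree \(D\) of the hub lies in \([\tau/4,\tau]\) with probability at least \(1-8/\tau\). On that event \(A\) itself belongs to the parameter class, and \(\rho(A)=\sqrt D\ge\sqrt\tau/2\).

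Suppose that an estimator of \(\lambda_1\) had error below \(\sqrt\tau/8\) with probability greater than \(3/4\) throughout the class. Under \(P^0\), it would be at distance less than \(\sqrt\tau/8\) from both \(\rho(P^0)\) and \(\rho(A)\), with \(D\in[\tau/4,\tau]\), with probability at least \(1/2-8/\tau>0\). This contradicts their separation. Taking the larger of the two lower bounds proves Proposition~\ref{prop:minimax}. \qed

\end{document}
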